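# Asymptotic normality and Berry–Esseen bounds for the medcouple measures of tail weight

Claude

*Autonomous unpublished manuscript*

**Abstract**

The left and right medcouple are robust measures of tail weight. Goodness-of-fit tests built on them take their asymptotic normality for granted, although Brys, Hubert and Struyf left it unproved. The question is settled here for all locally square integrable densities that are positive almost everywhere on an interval and vanish elsewhere. At rate $\sqrt n$, each measure has a centered normal limit if and only if the quantile function is differentiable at the corresponding quartile. The same holds for the medcouple itself under a weighted integrability condition. For densities of bounded weighted variation that are regular at the quartiles, the joint normal approximation of the two tail measures has error $O(n^{-1/2})$, uniformly over convex sets. The medcouple can be added as a third coordinate when the support is the whole line. The order $n^{-1/2}$ cannot be improved, even for normal data.

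*Keywords:* Tail weight; Medcouple; Influence function; Berry–Esseen bound; Goodness-of-fit test

## 1. Introduction

The medcouple of Brys et al. (2004) measures the skewness of a continuous distribution $F$ without using moments. If $m$ is the median of $F$, it is given by

$$\mathrm{MC}(F)=\operatorname*{med}_{x<m<y}\frac{(y-m)-(m-x)}{y-x},\tag{1.1}$$

with $x$ and $y$ drawn independently from $F$. Brys et al. (2006) applied it to each half of the distribution, which gives the left and right medcouple $\mathrm{LMC}=-\mathrm{MC}(x<m)$ and $\mathrm{RMC}=\mathrm{MC}(x>m)$. They derived the breakdown values and influence functions of these tail weight measures and recommended them for practical use.

Their distribution theory, however, does not cover the recommended measures. Theorem 6 of Brys et al. (2006) proves asymptotic normality only for competitors based on three quantiles, and only at the normal distribution. For LMC and RMC the authors point out that a proof is missing, and they assume the property on the strength of simulations. The tests of Brys et al. (2008) need it jointly for several medcouples. We are not aware of a later proof.

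In this paper we extend their Theorem 6 to LMC, MC and RMC. Within a large class of densities, described by condition (C1) below, we find a necessary and sufficient condition for a centered normal limit at rate $\sqrt n$. Under a stronger condition (C2) we prove a Berry–Esseen bound of order $n^{-1/2}$. It holds for each measure, for the pair (LMC, RMC), and, under a nondegeneracy condition, for all three jointly. We also prove a lower bound of the same order at the normal distribution.

The closest general results concern quantiles of a fixed kernel (Choudhury and Serfling, 1988; Arcones, 1996; Hössjer, 1996), statistics with estimated parameters (Randles, 1982), and the median absolute deviation (Hall and Welsh, 1985). In a medcouple, both the kernel and the set of admitted pairs depend on sample quantiles. Our first-order expansion follows these works and the treatment of the Wilcoxon functional by Gill (1989). The necessity of our condition, which is an analogue of the criterion of Smirnov (1952) for sample quantiles, requires a further argument. So does the rate, because the standardized linearization error has order $n^{-1/4}$. For the rate we condition on order statistics, as Stigler (1973) did for the trimmed mean, and apply an inequality of Shao and Zhang (2022).

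Section 2 gives a common description of the three measures. Section 3 treats their differentiability and limit distribution, and Section 4 the accuracy of the normal approximation. Examples and conclusions follow in Sections 5 and 6. The proofs are in the appendix.

## 2. The medcouple measures

Let $Q=F^{-1}$, with the conventions $Q(0)=-\infty$ and $Q(1)=+\infty$. Our standing assumption is the following.

**(C1)** $F$ has a density $f$ that is positive almost everywhere on an open interval $J$, possibly unbounded, and zero outside $J$. The function $f^2$ is integrable over every bounded interval. When MC is considered, also $\int(1+|x|)f(x)^2\,dx<\infty$.

Each measure corresponds to three levels and a sign:

| Measure | $(a,b,c)$ | $s$ |
|---|---|---|
| LMC | $(0,\frac14,\frac12)$ | $-1$ |
| MC | $(0,\frac12,1)$ | $1$ |
| RMC | $(\frac12,\frac34,1)$ | $1$ |

Put $w=b-a=c-b$, $q=Q(b)$, $I_1=(Q(a),q)$, $I_2=(q,Q(c))$ and $f_i=f1_{I_i}$. For any distribution function $G$ let

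$$G_1=\min(\max(G,a),b)-a,\qquad G_2=\min(\max(G,b),c)-b.$$

We identify finite signed measures with their distribution functions. Thus $G_1$ and $G_2$ have mass $w$, and $F_i$ has density $f_i$. For $r>0$ and $t\in\mathbb R$ define

$$\ell_{r,t}(x)=t+r(t-x),\qquad H_{r,t}=\{(x,y):y\le \ell_{r,t}(x)\},\qquad K_G(r,t)=(G_1\otimes G_2)(H_{r,t}).$$

For $x<t<y$, the kernel in (1.1) with center $t$ is at most $(r-1)/(r+1)$ exactly when $(x,y)\in H_{r,t}$. Hence each of the three measures is the value at $F$ of

$$T(G)=s\,\frac{\rho(G)-1}{\rho(G)+1},\qquad \rho(G)=\inf\{r>0:K_G(r,G^{-1}(b))\ge w^2/2\}\in[0,\infty].$$

We write $\rho=\rho(F)$ and $\ell=\ell_{\rho,q}$.

**Proposition 1.** *Under (C1), $K_F$ is continuously differentiable, $0<\rho<\infty$ and $K_F(\rho,q)=w^2/2$. The partial derivatives in $r$ and $t$ at $(\rho,q)$ are*

$$D=\int(q-x)f_1(x)f_2(\ell(x))\,dx>0,\qquad B=(1+\rho)\int f_1(x)f_2(\ell(x))\,dx>0.$$

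Let $X_1,\dots,X_n$ be an i.i.d. sample from $F$, with order statistics $X_{(i)}$ and empirical distribution function $F_n$. Implementations differ in their choice of medians and in their treatment of the middle observation. The next definition covers these choices.

**Definition.** A *sample version* of $T$ is a function $T_n=s(\rho_n-1)/(\rho_n+1)$ of the order statistics with the following property. There are a fixed integer $L$ and a center $q_n\in[X_{(\lceil nb\rceil-L)},X_{(\lceil nb\rceil+L)}]$ such that, for all large $n$, almost surely for all $r>0$,

$$K_{F_n}(r,q_n)>\frac{w^2}2+\frac Ln\ \Rightarrow\ \rho_n\le r,\qquad K_{F_n}(r,q_n)<\frac{w^2}2-\frac Ln\ \Rightarrow\ \rho_n\ge r.\tag{2.1}$$

The estimators $\mathrm{LMC}_n$, $\mathrm{MC}_n$ and $\mathrm{RMC}_n$ of Brys et al. are sample versions. Indeed, $sT_n$ is a median of $n^2w^2+O(n)$ kernel values with center $q_n$. The number of these values not exceeding $(r-1)/(r+1)$ is $n^2K_{F_n}(r,q_n)+O(n)$, uniformly in $r$, since the two counts differ only in boundedly many rows and columns of the array of pairs.

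The plug-in estimator $T(F_n)$ is a sample version too. This is because $G_1$ is concentrated on $(-\infty,G^{-1}(b)]$, so that $K_G(r,G^{-1}(b))$ is nondecreasing in $r$. From now on $T_n$ is any sample version.

## 3. Asymptotic properties

### 3.1. Influence function

Define

$$\lambda(x)=\rho f_2(\ell(x))1_{I_1}(x)+\rho^{-1}f_1(\ell^{-1}(x))1_{I_2}(x),\qquad \chi(x)=\int_x^\infty\lambda(y)\,dy,\qquad \kappa=\frac{-2s}{(1+\rho)^2D}.$$

Since $\int\lambda\le 2w$, the function $\chi$ is bounded and continuous. Throughout, differentiability of $Q$ means that the derivative is finite.

**Theorem 1.** *Assume (C1) and let $Q$ be differentiable at $b$. Let $h_n\downarrow0$ and let $G_n$ be distribution functions such that $(G_n-F)/h_n$ converges uniformly to a function $g$ that is continuous at $q$. Then*

$$\frac{T(G_n)-T(F)}{h_n}\to\kappa\left[\int g(x)\lambda(x)\,dx-BQ'(b)g(q)\right].$$

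Contamination at a point $x\ne q$ gives the influence function

$$\mathrm{IF}(x,T,F)=\kappa\big[\chi(x)-E\chi(X_1)+BQ'(b)\,(b-1\{x\le q\})\big].\tag{3.1}$$

Theorem 1 strengthens Theorems 4 and 5 of Brys et al. (2006) to Hadamard differentiability. Their hypothesis of a nonzero derivative amounts to $D\neq0$, which is automatic by Proposition 1. Their printed formula for RMC agrees with (3.1) after its leading constant 1 is changed to 7 and the 4 in its last factor is changed to 12. Without these changes it does not have mean zero.

By the delta method for the bootstrap (van der Vaart and Wellner, 1996, Section 3.9), the assumptions of Theorem 1 also make the ordinary bootstrap of $T(F_n)$ consistent.

### 3.2. Asymptotic normality

**Theorem 2.** *Assume (C1). For each of LMC, MC and RMC the following are equivalent:*

*(i) $\sqrt n\,(T_n-T(F))$ converges in distribution to $\mathrm N(0,\sigma^2)$ for some $\sigma\ge0$;*

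*(ii) $Q$ is differentiable at $b$.*

*In that case $\sigma^2=\int \mathrm{IF}(x,T,F)^2\,dF(x)>0$ and*

$$T_n-T(F)=\frac1n\sum_{i=1}^n\mathrm{IF}(X_i,T,F)+o_P(n^{-1/2}).\tag{3.2}$$

By (3.2), the measures that satisfy (ii) are jointly asymptotically normal. Their asymptotic covariance matrix $\Sigma$ is that of their influence functions. It is nonsingular when the derivatives $Q'(b)$ are positive, because each influence function then jumps at its own quartile and nowhere else.

## 4. Finite-sample behavior

### 4.1. Accuracy of the normal approximation

For a rate of convergence we use a stronger assumption.

**(C2)** Condition (C1) holds, $f$ has bounded variation with $\int(1+|x|)\,|df(x)|<\infty$, and $Q(p+u)=Q(p)+Q'(p)u+O(u^2)$ as $u\to0$ for $p=\frac14,\frac12,\frac34$.

It is sufficient that $f$ be bounded, positive on $J$ and zero elsewhere, monotone on each of finitely many intervals covering the line, and Lipschitz near the three quartiles. The normal, logistic, Student, Laplace, lognormal, exponential and uniform distributions all qualify.

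**Theorem 3.** *Assume (C2). Let $\mathbf T$ consist of $d\le3$ of the measures LMC, MC and RMC, and suppose that their functions $\lambda$ are linearly independent in $L^1(J)$. Then $\Sigma$ is nonsingular, and there is a constant $C$ not depending on $n$ such that*

$$\sup_{A\subset\mathbb R^d\ \mathrm{convex}}\Big|P\big(\sqrt n\,(\mathbf T_n-\mathbf T(F))\in A\big)-\mathrm N(0,\Sigma)(A)\Big|\le\frac C{\sqrt n}.$$

*The independence condition always holds for a single measure and for the pair (LMC, RMC). If $J=\mathbb R$, it holds for every choice of measures.*

Half-lines and ellipsoids are convex, so we obtain the following statement about goodness-of-fit tests.

**Corollary 1.** *Let the null distribution $F$ and the chosen measures satisfy the assumptions of Theorem 3. Consider the tests of nominal level $\alpha$ that compare $\sqrt n(T_n-T(F))/\sigma$ with a normal quantile, or $n(\mathbf T_n-\mathbf T(F))^{\mathrm t}\Sigma^{-1}(\mathbf T_n-\mathbf T(F))$ with a $\chi^2_d$ quantile. Their actual level is $\alpha+O(n^{-1/2})$.*

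Theorem 3 cannot be read off from the size of the remainder in (3.2). Under (C2), Lemmas 2 and 3 of the appendix show that this remainder equals

$$\kappa BQ'(b)\big[F(X_{(\lceil nb\rceil)})+F_n(q)-2b\big]+O_P(n^{-1}).$$

Here $Q'(b)>0$, and the bracket has exact order $n^{-3/4}$ in probability (Kiefer, 1967).

### 4.2. A lower bound

The influence function of RMC is constant to the left of the median $m$. Denote this constant by $\nu$.

**Theorem 4.** *Assume (C1) and let $Q$ be differentiable at $\frac34$. Let $\mathrm{RMC}_n$ be the sample medcouple of the observations that exceed the sample median. Then*

$$\limsup_{n\to\infty}\sqrt n\,\Big|P\big(\mathrm{RMC}_n\le \mathrm{RMC}(F)\big)-\frac12\Big|\ge\frac{|\nu|}{2\sigma\sqrt{2\pi}}.$$

*If $f>0$ on $(m,\infty)$ and the Mills ratio $(1-F)/f$ is strictly convex there, then $\nu\ne0$.*

## 5. Examples

**Example 1.** At the standard normal distribution, Theorem 3 applies to the three measures jointly. The Mills ratio $\int_0^\infty e^{-xu-u^2/2}\,du$ is strictly convex, so by Theorem 4 the bound $C/\sqrt n$ cannot be replaced by $o(n^{-1/2})$. The same is true at the logistic distribution, whose Mills ratio is $1+e^{-x}$. Theorem 2 shows that the integrals evaluated for RMC in Table 1 of Brys et al. (2006), 2.62 and 2.60 respectively, are the variances of the limit laws.

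**Example 2.** At the uniform distribution on $(0,1)$, RMC has $\rho=1$, $D=1/32$ and $B=1/2$. Its influence function is $0$ on $(0,\frac12)$, $16(x-\frac12)$ on $(\frac12,\frac34)$ and $16(x-1)$ on $(\frac34,1)$. By symmetry, $\sqrt n(\mathrm{LMC}_n,\mathrm{RMC}_n)$ tends to a pair of independent $\mathrm N(0,8/3)$ variables, with error $O(n^{-1/2})$ over convex sets. Here the function $\lambda$ of MC is the sum of the other two, so the triple is covered by Theorem 2 but not by Theorem 3.

**Example 3.** Let $f=\frac34$ on $(0,1)$ and $f=\frac14$ on $(1,2)$. Then $\mathrm{LMC}_n$ and $\mathrm{MC}_n$ are asymptotically normal. Since $Q$ has a corner at $\frac34$, the sequence $\sqrt n(\mathrm{RMC}_n-\mathrm{RMC}(F))$ has no centered normal limit.

## 6. Conclusion

Under (C1), the normal limit assumed by Brys et al. (2006) is valid exactly when the quantile function is differentiable at one level. Under (C2), the tests based on LMC, RMC or both have level error $O(n^{-1/2})$, and the corresponding bound on the distribution is sharp at the normal model. We have not determined the joint rate of all three measures when their functions $\lambda$ are linearly dependent. Samples of estimated regression residuals also need a separate analysis.

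## Appendix

The letter $C$ denotes constants that depend only on $F$ and $L$.

**Proof of Proposition 1.** We have $K_F(r,t)=\int F_2(\ell_{r,t}(x))f_1(x)\,dx$. Consider

$$\int(t-x)f_1(x)f_2(\ell_{r,t}(x))\,dx\quad\text{and}\quad(1+r)\int f_1(x)f_2(\ell_{r,t}(x))\,dx,\tag{A.1}$$

for $(r,t)$ in a compact subset of $(0,\infty)\times\mathbb R$. For LMC and RMC one of $I_1,I_2$ is bounded, so these integrals involve $f$ only on a bounded set. In all three cases we may therefore treat $f_1$ and $f_2$ as elements of $L^2((1+|x|)dx)$.

Composition with $\ell_{r,t}$ is locally uniformly bounded on this space. It is strongly continuous in $(r,t)$, by approximation with continuous functions of compact support. By the Cauchy–Schwarz inequality, the integrals (A.1) converge absolutely and are continuous. By Fubini's theorem they are the partial derivatives of $K_F$.

At $t=q$ the integrands are nonnegative, and positive almost everywhere just to the left of $q$. Thus $K_F(\cdot,q)$ increases strictly from $0$ to $w^2$, and all assertions follow. □

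**Lemma 1.** *Assume (C1). Let $h_n\downarrow 0$ and $t_n\to q$, and let $G_n$ be distribution functions with $(G_n-F)/h_n\to g$ uniformly. Suppose that $\rho_n$ satisfies (2.1) with $F_n$, $q_n$ and $L/n$ replaced by $G_n$, $t_n$ and a sequence that is $o(h_n)$. Then*

$$D(\rho_n-\rho)+B(t_n-q)+h_n\int g\lambda=o(h_n+|t_n-q|).$$

**Proof.** As a uniform limit, $g$ is bounded and has at most countably many discontinuities. Put $\delta_i=G_{n,i}-F_i$. Then $|\delta_i|\le\|G_n-F\|_\infty=O(h_n)$. Moreover $\delta_i(x_n)/h_n\to g(x)1_{I_i}(x)$ whenever $x_n\to x$ and $x$ is neither a quartile of $F$ nor a discontinuity of $g$.

Let $r_n\to\rho$ and $\ell_n=\ell_{r_n,t_n}$. By Fubini's theorem,

$$K_{G_n}(r_n,t_n)-K_F(r_n,t_n)=\int\delta_2(\ell_n(x))\,dG_{n,1}(x)+\int\delta_1(\ell_n^{-1}(y))\,dF_2(y).$$

The measures $G_{n,1}$ converge weakly to $F_1$, and $F_1,F_2$ have no atoms. Couple $G_{n,1}$ and $F_1$ through their quantile functions and apply dominated convergence. The right side divided by $h_n$ then tends to

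$$\int(g1_{I_2})(\ell(x))\,dF_1(x)+\int(g1_{I_1})(\ell^{-1}(y))\,dF_2(y)=\int g\lambda.$$

Together with Proposition 1, this gives

$$K_{G_n}(r_n,t_n)-\frac{w^2}2=D(r_n-\rho)+B(t_n-q)+h_n\int g\lambda+o(h_n+|r_n-\rho|+|t_n-q|).$$

For fixed $\epsilon>0$ take

$$r_n^\pm=\rho-D^{-1}\Big[B(t_n-q)+h_n\int g\lambda\Big]\pm\epsilon(h_n+|t_n-q|).$$

Then (2.1) yields $r_n^-\le\rho_n\le r_n^+$ for large $n$. □

**Proof of Theorem 1.** Let $t_n=G_n^{-1}(b)$. From $G_n(t_n-)\le b\le G_n(t_n)$ we first get $t_n\to q$. Continuity of $g$ at $q$ then gives $(F(t_n)-b)/h_n\to-g(q)$. Hence $(t_n-q)/h_n\to-Q'(b)g(q)$. Apply Lemma 1 to $\rho_n=\rho(G_n)$, and note that $s(r-1)/(r+1)$ has derivative $2s/(1+r)^2$. □

**Proof of Theorem 2.** The assertions concern only the law of the sample for each $n$. We may therefore use a probability space on which $\sqrt n(F_n-F)\to\beta\circ F$ uniformly, almost surely, for a Brownian bridge $\beta$ (Shorack and Wellner, 1986, Section 3.1). Put

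$$Z=-\beta(b),\qquad V=\int\beta(F(x))\lambda(x)\,dx,\qquad \varphi_v(z)=v\,[Q(b+z/v)-q].$$

Since $F_n(q_n)=b+O(1/n)$, we have $q_n\to q$ and $Z_n:=\sqrt n(F(q_n)-b)\to Z$ almost surely. Lemma 1 gives, almost surely,

$$D\sqrt n(\rho_n-\rho)=-(B+o(1))\,\varphi_{\sqrt n}(Z_n)-V+o(1).\tag{A.2}$$

*Sufficiency.* Under (ii), it follows from (A.2) that $\sqrt n(T_n-T(F))\to\kappa(V+BQ'(b)Z)$. The sum

$$n^{-1/2}\sum_i\mathrm{IF}(X_i,T,F)=\kappa\sqrt n\Big[\int(F_n-F)\lambda-BQ'(b)(F_n(q)-b)\Big]$$

has the same almost sure limit. This proves (3.2) and (i). If $Q'(b)>0$, the influence function jumps at $q$. If $Q'(b)=0$, it is strictly monotone near $q$. In both cases $\sigma^2>0$.

*Necessity.* Under (i), the left side of (A.2) tends in law to some $\mathrm N(0,\sigma_1^2)$, so $\varphi_{\sqrt n}(Z_n)$ is tight. The functions $\varphi_v$ are nondecreasing and vanish at $0$, and $Z$ has full support. Hence $\varphi_{\sqrt n}(z)$ is bounded in $n$ for every $z$. By the identity

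$$\varphi_{v'}(z)=(v'/v)\,\varphi_v(zv/v'),\tag{A.3}$$

$\varphi_v(z)$ also stays bounded as $v\to\infty$ through real values.

Take any sequence $v_k\to\infty$. By Helly's theorem, along a subsequence $\varphi_{v_k}$ converges to a finite nondecreasing function $\varphi$ at all continuity points of $\varphi$. Fix $u>0$ and let $n_k=\lfloor(v_k/u)^2\rfloor$. By (A.3), $\varphi_{\sqrt{n_k}}(Z_{n_k})\to\varphi(uZ)/u$ almost surely.

Write $V=\gamma Z+N$, where $N$ is centered normal and independent of $Z$, and set $j(z)=B\varphi(z)+\gamma z$. By (A.2), $j(uZ)/u+N$ has law $\mathrm N(0,\sigma_1^2)$. Dividing characteristic functions shows that $j(uZ)$ has the same law as $\omega uZ$, where $\omega\ge0$ is defined by $\omega^2\operatorname{Var}Z=\sigma_1^2-\operatorname{Var}N$. The number $\omega$ depends neither on $u$ nor on the sequence $(v_k)$.

Comparing first and second moments for all $u>0$, we find that

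$$j(z)+j(-z)\quad\text{and}\quad j(z)^2+j(-z)^2-2\omega^2z^2$$

both integrate to zero against $e^{-yz^2}dz$ on $(0,\infty)$, for every $y>0$. The integrals converge absolutely. Uniqueness of Laplace transforms gives

$$j(-z)=-j(z)\quad\text{and}\quad|j(z)|=\omega|z|\qquad\text{for almost all }z.\tag{A.4}$$

Now consider $e(u)=B[Q(b+u)-q]/u+\gamma$ for small $u\ne0$. This function is bounded, continuous and at least $\gamma$. Along the subsequence above, $e(z/v_k)\to j(z)/z$ for almost all $z$.

Suppose that $e$ has no limit as $u\downarrow0$. Choose $\alpha<\alpha'$ strictly between its lower and upper limits, with $\pm\omega\notin[\alpha,\alpha']$. By continuity there are $0<u_k<u_k'\to0$ such that $e(u_k)=\alpha'$, $e(u_k')=\alpha$, and $\alpha\le e\le\alpha'$ on $[u_k,u_k']$. Because $u(e(u)-\gamma)$ is nondecreasing and $\alpha>\gamma$,

$$u_k'/u_k\ge z_0:=(\alpha'-\gamma)/(\alpha-\gamma)>1.$$

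The choice $v_k=1/u_k$ now gives $j(z)/z\in[\alpha,\alpha']$ for almost all $z\in(1,z_0)$, which contradicts (A.4).

So $e(0+)$ exists. The same argument applied to $u\mapsto e(-u)$ shows that $e(0-)$ exists. These limits are equal because $j$ is odd almost everywhere. Hence $Q$ is differentiable at $b$. □

For Theorem 3 we need two more lemmas. Put $U_i=F(X_i)$, $k=\lceil nb\rceil$ and $\delta_i=F_{n,i}-F_i$, and define

$$\varepsilon=\|F_n-F\|_\infty,\qquad R=\sup_{r,t}|(\delta_1\otimes\delta_2)(H_{r,t})|,\qquad\zeta=U_{(k+L)}-U_{(k-L)},$$

$$\eta=\varepsilon^2+R+\zeta+n^{-1}.$$

The next expansion leaves the order statistic $U_{(k)}$ intact, which avoids the remainder of order $n^{-3/4}$.

**Lemma 2.** *Under (C2), for all large $n$, almost surely,*

$$\Big|T_n-T(F)-\kappa\Big[\int(F_n-F)\lambda+BQ'(b)(U_{(k)}-b)\Big]\Big|\le C\eta.$$

**Proof.** The left side is bounded, so we may assume that $\eta\le\eta_0$ for a small constant $\eta_0$.

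By (C2), $(1+|x|)f(x)$ is bounded and $\int(1+|x|)|df_i(x)|<\infty$. For $(r,t)$ and $(r',t')$ in a fixed small neighborhood of $(\rho,q)$, Fubini's theorem gives

$$\int|f_2(\ell_{r,t}(x))-f_2(\ell_{r',t'}(x))|\,dx\le\int|\ell_{r,t}^{-1}(y)-\ell_{r',t'}^{-1}(y)|\,|df_2(y)|\le C(|r-r'|+|t-t'|).\tag{A.5}$$

The same bound holds for $f_1\circ\ell_{r,t}^{-1}$. In particular, the derivatives (A.1) are Lipschitz on this neighborhood. Next,

$$K_{F_n}(r,t)-K_F(r,t)=\int\delta_1(x)\,rf_2(\ell_{r,t}(x))\,dx+\int\delta_2(y)\,r^{-1}f_1(\ell_{r,t}^{-1}(y))\,dy+(\delta_1\otimes\delta_2)(H_{r,t}).$$

Since $|\delta_i|\le\varepsilon$, replacing $(r,t)$ by $(\rho,q)$ in the two integrals costs at most $C\varepsilon(|r-\rho|+|t-q|)$, by (A.5). Furthermore $\delta_i=(F_n-F)1_{I_i}$, except where $F$ is within $\varepsilon$ of $\frac14$, $\frac12$ or $\frac34$. This exceptional set has length $O(\varepsilon)$ by (C2), and $f$ is bounded. Therefore

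$$K_{F_n}(r,t)-\frac{w^2}2=D(r-\rho)+B(t-q)+\int(F_n-F)\lambda+O\big((r-\rho)^2+(t-q)^2+\varepsilon^2+R\big).\tag{A.6}$$

Both $U_{(k)}$ and $F(q_n)$ lie within $\varepsilon+C/n$ of $b$, and they differ by at most $\zeta$. Thus (C2) gives $q_n-q=Q'(b)(U_{(k)}-b)+O(\eta)$. Let

$$\hat\rho=\rho-D^{-1}\Big[\int(F_n-F)\lambda+BQ'(b)(U_{(k)}-b)\Big],$$

so that $(\hat\rho-\rho)^2\le C\eta$. At $(r,t)=(\hat\rho\pm C_1\eta,q_n)$, the right side of (A.6) is $\pm DC_1\eta+O(\eta+C_1^2\eta^2)$, with an implied constant independent of $C_1$. Choose first $C_1$ large and then $\eta_0$ small. Then (2.1) yields $|\rho_n-\hat\rho|\le C_1\eta$. A Taylor expansion of $s(r-1)/(r+1)$ completes the proof. □

Let $p_l=l/4$, $k_l=\lceil np_l\rceil$ and $\tau_l=U_{(k_l)}$ for $l=1,2,3$. Write $p=(p_1,p_2,p_3)$, $\tau=(\tau_1,\tau_2,\tau_3)$ and $\mathbf Z_n=\sqrt n(\tau-p)$. Also set $p_0=\tau_0=k_0=0$, $p_4=\tau_4=1$ and $k_4=n+1$.

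The ordered sample can be generated by first drawing $\tau$ and then drawing four independent blocks. Block $l$ consists of $n_l=k_l-k_{l-1}-1=n/4+O(1)$ independent uniform variables on $(\tau_{l-1},\tau_l)$, transformed by $Q$. Denote these $n-3$ observations by $Y_i$, and write $P_\tau$ and $E_\tau$ for conditioning on $\tau$. Let $\eta^{(i)}$ be the value of $\eta$ when $Y_i$ is replaced by a conditionally independent copy.

**Lemma 3.** *For all large $n$,*

$$(E_\tau\eta^2)^{1/2}\le C(1+|\mathbf Z_n|^2)\,n^{-1},\qquad E_\tau|\eta-\eta^{(i)}|\le C(1+|\mathbf Z_n|)\,n^{-3/2}.$$

**Proof.** The uniform laws on $(\tau_{l-1},\tau_l)$ and $(p_{l-1},p_l)$ differ by at most $C|\tau-p|$ in total variation. Hence the signed measures $E_\tau F_n-F$ and $\bar\delta_i:=E_\tau\delta_i$ have total variation at most $C(|\tau-p|+n^{-1})$, which is at most $C(\varepsilon+n^{-1})$. We treat the three random terms of $\eta$ in turn.

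*The term $\varepsilon^2$.* The Dvoretzky–Kiefer–Wolfowitz inequality, applied in each block, gives $E_\tau\varepsilon^4\le C(1+|\mathbf Z_n|^4)n^{-2}$. Replacing one observation changes $\varepsilon$ by at most $1/n$, and so changes $\varepsilon^2$ by at most $2\varepsilon/n+n^{-2}$.

*The term $R$.* Given $\tau$, the measures $F_{n,1}$ and $F_{n,2}$ put mass $1/n$ on the observations of two disjoint sets of blocks, and fixed masses at the points $Q(\tau_l)$. Replacing one $Y_i$ therefore changes at most one of $\delta_1,\delta_2$, by a measure of total variation $2/n$. Since

$$(\delta_1\otimes\delta_2)(H_{r,t})=\int\delta_2\circ\ell_{r,t}\,d\delta_1=\int\delta_1\circ\ell_{r,t}^{-1}\,d\delta_2,$$

the replacement changes $R$ by at most $2\varepsilon/n$.

Put $\delta_i^\circ=\delta_i-\bar\delta_i$. The same two formulas, applied to $\bar\delta_1\otimes\delta_2$ and $\delta_1^\circ\otimes\bar\delta_2$, show that

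$$R\le R^\circ+C(\varepsilon+n^{-1})^2,\qquad R^\circ=\sup_{r,t}|(\delta_1^\circ\otimes\delta_2^\circ)(H_{r,t})|.$$

The measures $\delta_1^\circ$ and $\delta_2^\circ$ are conditionally independent sums of independent centered terms. Symmetrizing each in turn gives

$$E_\tau(R^\circ)^2\le16\,E_\tau\sup_{r,t}\Big|n^{-2}\sum_{i,j}\epsilon_i\epsilon_j1_{H_{r,t}}(Y_i,Y_j)\Big|^2.$$

Here the $\epsilon_i$ are independent random signs, and $i$ and $j$ run over the two disjoint sets of blocks.

Fix the $Y_i$, and let $\pi$ be the uniform law on the pairs $(Y_i,Y_j)$. The sum is a Rademacher chaos of order two, whose subexponential Orlicz norm is at most a constant times its $L^2$ norm (de la Peña and Giné, 1999, Chapter 3). Its increment between half-planes $H$ and $H'$ thus has Orlicz norm at most $Cn^{-1}\|1_H-1_{H'}\|_{L^2(\pi)}$. Half-planes form a Vapnik–Chervonenkis class, so their covering numbers at radius $x\le1$ are at most $(C/x)^C$, uniformly in $\pi$. Chaining (van der Vaart and Wellner, 1996, Sections 2.2 and 2.6) bounds the Orlicz norm of the supremum by $Cn^{-1}\int_0^1\log(C/x)\,dx$. Hence $E_\tau(R^\circ)^2\le Cn^{-2}$.

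*The term $\zeta$.* This is the sum of two distances, each from an endpoint of a block to the $L$th nearest point of that block. Such a distance is the block length times a $\mathrm{Beta}(L,n_l-L+1)$ variable, so its second moment is $O(n^{-2})$. Deleting $Y_i$ can only increase the distance, and increases its mean by at most $L/n_l-L/(n_l+1)$. Comparing both the original and the resampled distance with the distance after deletion gives $E_\tau|\zeta-\zeta^{(i)}|\le Cn^{-2}$.

Adding these bounds proves the lemma. □

**Proof of Theorem 3.** We use Theorem 2.1 of Shao and Zhang (2022). Let $S$ be an $\mathbb R^d$-valued function of independent variables $Y_i$. Let $W=\sum\xi_i$ have identity covariance, where $\xi_i$ is a centered function of $Y_i$. If $\Delta\ge|S-W|$ and $\Delta^{(i)}$ is independent of $Y_i$, then

$$\sup_{A\ \mathrm{convex}}|P(S\in A)-\mathrm N(0,I)(A)|\le259\sqrt d\sum_iE|\xi_i|^3+2E(|W|\Delta)+2\sum_iE\big(|\xi_i|\,|\Delta-\Delta^{(i)}|\big).\tag{A.7}$$

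By a linear transformation, the same holds up to a constant factor for any covariance matrix whose eigenvalues are bounded away from zero.

*Step 1: conditional linearization.* We may assume that $n$ is large. Let $\psi$ be the vector of the functions $\kappa\chi$ of the chosen measures, and let $\eta$ now denote the sum of their remainder bounds. The function $\psi$ is bounded, and it is Lipschitz because $f$ is bounded. Put

$$\xi_i=n^{-1/2}\big(\psi(Y_i)-E_\tau\psi(Y_i)\big),\qquad W=\sum_i\xi_i,\qquad\Psi(v)=\int_0^v\psi(Q(u))\,du.$$

Then

$$E_\tau\int\psi\,dF_n=\frac14\sum_{l=1}^4\frac{\Psi(\tau_l)-\Psi(\tau_{l-1})}{\tau_l-\tau_{l-1}}+O(n^{-1}).$$

By (C2), $\Psi(\tau_l)=\Psi(p_l)+\psi(Q(p_l))(\tau_l-p_l)+O(|\tau-p|^2)$ for $l=1,2,3$. The last display therefore equals $\int\psi\,dF$, plus a fixed linear function of $\tau-p$, plus $O(|\tau-p|^2+n^{-1})$. This error is $O(\eta)$. Since $\int(F_n-F)\lambda=\int\chi\,d(F_n-F)$, Lemma 2 provides a fixed $d\times3$ matrix $M$ such that

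$$\big|\sqrt n(\mathbf T_n-\mathbf T(F))-M\mathbf Z_n-W\big|\le C\sqrt n\,\eta.\tag{A.8}$$

By the total variation bound in the proof of Lemma 3, the conditional covariance of $W$ is $\Sigma_\tau=\Sigma_0+O(|\tau-p|+n^{-1})$, where

$$\Sigma_0=\frac14\sum_{l=1}^4\operatorname{Cov}\big(\psi(X_1)\mid p_{l-1}<U_1<p_l\big).$$

If $v^{\mathrm t}\Sigma_0v=0$, then $v^{\mathrm t}\psi$ is constant on each of the four parts into which the quartiles cut $J$. Its derivative, a linear combination of the functions $\lambda$, then vanishes almost everywhere on $J$. The independence condition forces $v=0$. So $\Sigma_0$ is positive definite.

*Step 2: conditional normal approximation.* Suppose that $|\tau-p|$ is below a small fixed constant, so that the eigenvalues of $\Sigma_\tau$ are bounded away from zero. Apply (A.7) conditionally to $S=\sqrt n(\mathbf T_n-\mathbf T(F))-M\mathbf Z_n$, with $\Delta=C\sqrt n\,\eta$ from (A.8) and $\Delta^{(i)}=C\sqrt n\,\eta^{(i)}$. We have $|\xi_i|\le Cn^{-1/2}$ and $E_\tau|W|^2\le C$. By Lemma 3, each of the three terms in (A.7) is at most $C(1+|\mathbf Z_n|^2)n^{-1/2}$.

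By Pinsker's inequality, $\mathrm N(0,\Sigma_\tau)$ and $\mathrm N(0,\Sigma_0)$ differ by at most $C\|\Sigma_\tau-\Sigma_0\|$ in total variation. Thus, with $N\sim\mathrm N(0,\Sigma_0)$ independent of $\tau$,

$$\big|P_\tau\big(\sqrt n(\mathbf T_n-\mathbf T(F))\in A\big)-P_\tau(N+M\mathbf Z_n\in A)\big|\le C(1+|\mathbf Z_n|^2)n^{-1/2}\tag{A.9}$$

for all convex $A$. For the remaining values of $\tau$, (A.9) is trivial after enlarging $C$. Since $E|\mathbf Z_n|^2\le C$, the expectation of the right side is $O(n^{-1/2})$.

*Step 3: the three order statistics.* As in Bjerve (1977), write $\tau_l=\Gamma_{k_l}/\Gamma_{n+1}$, where $\Gamma_k=E_1+\dots+E_k$ and the $E_i$ are independent standard exponential variables. Let $\theta_l=(\Gamma_{k_l}-k_l)/n$ for $l=1,\dots,4$. Then

$$|\tau_l-p_l-(\theta_l-p_l\theta_4)|\le C(|\theta|^2+n^{-1}).$$

This follows from Taylor's formula if $|\theta|\le\frac12$, and from $0\le\tau_l\le1$ otherwise.

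The vector $(\sqrt n(\theta_l-p_l\theta_4))_{l\le3}$ is a sum of independent centered terms of norm at most $C|E_i-1|/\sqrt n$. Its covariance is $\Lambda+O(n^{-1})$, where $\Lambda=(\min(p_l,p_{l'})-p_lp_{l'})_{l,l'\le3}$ is nonsingular.

Apply (A.7) with $\Delta=C\sqrt n(|\theta|^2+n^{-1})$, and form $\theta^{(i)}$ and $\Delta^{(i)}$ by replacing $E_i$ with 1. Then $E\Delta^2\le C/n$ and

$$|\Delta-\Delta^{(i)}|\le C\big(n^{-1/2}|E_i-1|\,|\theta^{(i)}|+n^{-3/2}(E_i-1)^2\big).$$

Here $\theta^{(i)}$ is independent of $E_i$ and $E|\theta^{(i)}|\le Cn^{-1/2}$. So all three terms in (A.7) are $O(n^{-1/2})$. Hence $\mathbf Z_n$ is within $Cn^{-1/2}$ of $\mathbf Z\sim\mathrm N(0,\Lambda)$, uniformly over convex sets.

*Step 4: conclusion.* For fixed $N$ and convex $A$, the set $\{z:N+Mz\in A\}$ is convex. Steps 2 and 3 therefore give the stated bound with the Gaussian law of $N+M\mathbf Z$, where $\mathbf Z$ is independent of $N$. By Theorem 2 this law is $\mathrm N(0,\Sigma)$. In particular, $\Sigma=\Sigma_0+M\Lambda M^{\mathrm t}$ is nonsingular.

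It remains to check the last two assertions. Each $\lambda$ is positive almost everywhere near its own quartile. Those of LMC and RMC are supported on opposite sides of the median, and both vanish outside a bounded set. If $J=\mathbb R$, that of MC is positive almost everywhere. Linear independence follows in all the cases listed. □

**Proof of Theorem 4.** For both $n=2k$ and $n=2k+1$, the statistic $\mathrm{RMC}_n$ is the medcouple of the $k$ largest observations. Given $U_{(n-k)}=u$, these form an ordered sample of size $k$ from $F$ conditioned on $(Q(u),\infty)$.

The threshold $U_{(n-k)}$ is $\mathrm{Beta}(k,k+1)$ for $n=2k$ and $\mathrm{Beta}(k+1,k+1)$ for $n=2k+1$. The ratio of the second density to the first is $(2k+1)u/k$. With $\pi_n=P(\mathrm{RMC}_n\le\mathrm{RMC}(F))$, we obtain the exact identity

$$\pi_{2k+1}-\pi_{2k}=\frac{2k+1}k\operatorname{Cov}\big(1\{\mathrm{RMC}_{2k}\le\mathrm{RMC}(F)\},\,U_{(k)}\big),$$

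where the covariance refers to a sample of size $2k$.

For this sample size, $U_{(k)}-\frac12=\frac12-F_{2k}(m)+o_P(k^{-1/2})$. By (3.2), the pair $\sqrt{2k}\,(\mathrm{RMC}_{2k}-\mathrm{RMC}(F),\,U_{(k)}-EU_{(k)})$ converges to a centered normal pair $(Y,Z)$. It satisfies $\operatorname{Var}Y=\sigma^2$ and

$$\operatorname{Cov}(Y,Z)=-\int_{-\infty}^m\mathrm{IF}(x,\mathrm{RMC},F)\,dF(x)=-\nu/2.$$

The second coordinates have bounded variance and so are uniformly integrable. Consequently

$$\sqrt{2k}\,(\pi_{2k+1}-\pi_{2k})\to2E\big(Z1\{Y\le0\}\big)=\frac{\nu}{\sigma\sqrt{2\pi}}.$$

At least one of $|\pi_{2k}-\frac12|$ and $|\pi_{2k+1}-\frac12|$ is at least $\frac12|\pi_{2k+1}-\pi_{2k}|$. This proves the lower bound.

Finally, let $\mu=(1-F)/f$ be strictly convex on $(m,\infty)$, with $f>0$ there. Then $f$ is continuous at $q$ and $Q'(\frac34)/4=\mu(q)$. By (3.1) and a change of variable on $I_2$,

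$$\frac\nu\kappa=\int(1-F)\lambda-B\mu(q)=\int_m^q\big[\rho\mu(x)+\mu(\ell(x))-(1+\rho)\mu(q)\big]f(x)f(\ell(x))\,dx.$$

Since $q=(\rho x+\ell(x))/(1+\rho)$, the bracket is positive by strict convexity. Hence $\nu\ne0$. □
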